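\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\inj}{\mathrm{inj}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Weight decay alone learns the low-degree plus sparse part of a target,
even when the network interpolates noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
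In high dimension, the function learned in the Neural Tangent Kernel (NTK) regime is known exactly. From $d^k\ll n\ll d^{k+1}$ samples it is the degree $\le k$ part of the target, whether or not the model interpolates noisy labels. Nichani, Bai and Lee showed that purpose-built regularizers, which keep the network from overfitting, let it learn a sparse term of degree $k+1$ as well.

We determine the function learned under the ordinary objective: a two-layer ReLU network with both layers trained, square loss and weight decay. For Gaussian inputs and $d^{k+\gamma}\le n\le d^{k+1-\gamma}$, every global minimizer recovers an arbitrary polynomial of degree $k$ together with almost $n/d$ ridge functions of any fixed degree, and discards label noise and generic terms of higher degree. This holds for every weight decay of order at most $\sqrt{d/n}$, including the minimum-norm interpolant. Overfitting is therefore benign for a network that learns features, with $n$ polynomially larger than $d$. We also obtain asymptotically exact formulas for the training error and the weight norm, and a converse for arbitrary targets. The main step shows that the dual of the training problem is, up to a negligible set of coordinates, confined to a Euclidean ball of the optimal radius. The results concern global minimizers and make no claim about running time.
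\end{abstract}

\section{Introduction}

The theory of lazy training \cite{jacot,chizat} identifies the predictor that training returns. For inputs on the sphere and $d^k\ll n\ll d^{k+1}$, kernel ridge regression outputs the projection of the target onto polynomials of degree at most $k$ \cite{gmmm,mz}. The answer is the same for every sufficiently small ridge, including zero. The kernel memorizes the rest of the labels with a function that is negligible on fresh inputs.

Networks can do better than this. Nichani, Bai and Lee \cite{nbl} proposed the \emph{low-degree plus sparse} task, in which the target is an arbitrary polynomial of degree $k$ plus a few ridge functions of degree $k+1$. They learn it from $\tilde O(d^k)$ samples. Their objective has four regularizers, three of them built from the spectrum of the NTK. One is there to stop the network from memorizing.

In practice the regularizer is weight decay, and memorization is allowed. The basic model of this is
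\begin{equation}\label{eq:obj}
f(x)=\sum_{j=1}^m a_j(w_j^Tx+b_j)_+,\qquad
\min_{a,w,b}\ \frac1{2n}\sum_{i=1}^n(y_i-f(x_i))^2+\frac\lambda2\sum_{j=1}^m\big(a_j^2+|w_j|^2+b_j^2\big).
\end{equation}
Norm-based bounds control the risk of \eqref{eq:obj} when $\lambda$ is too large for the network to fit noise \cite{bach}. They do not identify the predictor for smaller $\lambda$. We ask:

\begin{center}
\textbf{Q: Which function does a two-layer network learn when its only regularizer is weight decay? Does the answer change when it interpolates the noise?}
\end{center}

\subsection{Motivation}

\paragraph{The price of memorization.} Weight decay penalizes the total mass $\sum_j|a_j|\,|(w_j,b_j)|$ of the neurons. Fitting $n$ arbitrary labels costs mass about $\sqrt{n/d}$ \cite{belm}. A dense polynomial of degree $k$ costs about $d^{(k-1)/2}$, and a normalized sum of $R$ ridge functions costs about $\sqrt R$. If $n\gg d^k+Rd$, both are cheaper to learn than to memorize. This suggests that weight decay finds the low-degree plus sparse part unaided.

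\paragraph{Memorizing without harm.} The noise is the difficulty. It takes almost all of the mass, and that mass is just large enough to make uniform convergence useless. Suppose the network spent it on $n/d$ nearly orthogonal neurons of equal size. Their sum would have $L^2$ norm of order one, and the test error would not vanish. A penalty of $\ell_1$ type has no evident reason to prefer more neurons, so we must show that spreading out is free.

\begin{center}
\textbf{Goal \#1: Fit the noise, at the optimal cost, by a function with small $L^2$ norm.}
\end{center}

\paragraph{From one good network to all minimizers.} A good network with nearly optimal cost says little about the optimum, since the objective is not strongly convex in $f$. We turn to the dual problem. The multiplier of a sample has the sign of its label minus the prediction of a network trained without it. If the multipliers are proportional to the noise, those predictions must be correct.

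\begin{center}
\textbf{Goal \#2: Show that the dual solution is proportional to the noise.}
\end{center}

\subsection{Our Contributions}

Theorem~\ref{thm:main} identifies the minimizers of \eqref{eq:obj} for all $0\le\lambda\lesssim\sqrt{d/n}$, at every polynomial sample size $n\gg d$ whose exponent is bounded away from the integers. Every minimizer converges to the part of the target that is cheaper to learn than to memorize. The theorem also gives the training error and the weight norm to first order. Theorem~\ref{thm:converse} shows that no choice of $\lambda$ learns anything more expensive. Together they give an analogue of the kernel theorem of \cite{gmmm} for a network that learns features, with ``low-degree'' replaced by ``low-degree plus sparse.''

The proof has two new ingredients. The first is that the localized Gaussian width of two-layer networks is locally constant away from the scales $n=d^k$. This comes from the invariant theory of the orthogonal group. The second transfers that width to real samples, with a failure probability small enough to cover all dual vectors at once.

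Section~2 fixes the setting and Section~3 states the theorems. Section~4 states the main lemmas and explains how they fit together. The appendices contain complete proofs.

\subsection{Related Work}

The polynomial regime for kernels and linearized networks is described in \cite{gmmm,mz}. Second-order expansions gain one degree on sparse targets \cite{bailee,nbl}, and more with an extra fixed layer \cite{chen}. Those works give efficient algorithms for modified objectives. For suitably regularized two-layer networks, risk bounds that adapt to low-dimensional structure go back to \cite{bach}. See \cite{shang} for recent bounds for mean-field Langevin dynamics. Sharp asymptotics are available for quadratic activations, where weight decay is a matrix nuclear norm \cite{erba,martin}.

Outside the kernel regime, benign overfitting has been proved for classification with nearly orthogonal inputs, which requires $d\gg n$ \cite{frei,kys}. In dimension one, minimum-norm ReLU interpolation is not benign \cite{kys,jvs}. To our knowledge the regime $n=d^\kappa$ with $\kappa>1$ was open for \eqref{eq:obj}, even for pure noise labels. For linear models with Gaussian features, minimum-norm interpolation is understood through Gordon's inequality and localized widths \cite{kzss,wdy}. Those results guide our statement, but their proofs need the features to be jointly Gaussian, and the outputs of neurons are not.

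Several of our tools have precedents. The order of the memorization cost, and the use of Hermite polynomials to attain it, are from \cite{belm}. Bounding this cost to get sample lower bounds is the method of \cite{parkinson}. Exchanging samples for Gaussians one at a time is Lindeberg's method, used for learning problems in \cite{hulu,ms}. Our study of the width is in the spirit of disorder chaos \cite{chatterjee}, and expands equivariant polynomials in tensor networks as in \cite{kmw}.

\section{Preliminaries}

\subsection{Problem Setup}

Fix an integer $k\ge1$ and $\gamma\in(0,1/2)$. Throughout, $d\to\infty$, the inputs $x_i$ are i.i.d.\ $\cN(0,I_d)$, and
\begin{equation}\label{eq:regime}
d^{k+\gamma}\le n\le d^{k+1-\gamma},\qquad r:=\sqrt{d/n},\qquad \lambda=\eta r,\qquad m\ge n+1 .
\end{equation}
A \emph{minimizer} is the function $\hat f$ computed by any global minimizer of \eqref{eq:obj}. For $\lambda=0$ it is the function computed by any interpolating network of least weight norm.

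Let $\Theta$ be the set of triples $\theta=(\epsilon,w,b)$ with $\epsilon=\pm1$ and $|w|^2+b^2=1$. Put $\phi_\theta(x)=\epsilon(w^Tx+b)_+$ and $f_\mu=\int\phi_\theta\,d\mu$. Let $\cB$ be the set of $f_\mu$ with $\mu$ a probability measure. The \emph{variation norm} $\|\cdot\|_\cV$ is the norm with unit ball $\cB$. Let $\cH_p$ be the span of the Hermite polynomials of degree exactly $p$.

\begin{assumption}[Cheap signal plus generic remainder]\label{as:main}
The labels are $y=f^\circ(x)+f_{hi}(x)+\sigma\xi$, with $\sigma>0$ fixed and $\xi\sim\cN(0,1)$ independent, where:
\begin{itemize}
\item There is a function $g$ with $\|g\|_\cV=o(\sqrt{n/d})$ and $\|g-f^\circ\|_{L^4}=o(1)$. (Cheap)
\item $f_{hi}=\sum_{p=k+1}^K\nu_pZ_p$, where $K$ and $\nu_p\ge0$ are fixed and the $Z_p$ are independent isotropic Gaussian elements of $\cH_p$ with $\EE\|Z_p\|_{L^2}^2=1$. (Generic, possibly zero)
\end{itemize}
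We write $\nu^2=\sigma^2+\sum_p\nu_p^2$.
\end{assumption}

\paragraph{Notation.} For functions, $\|f\|$ and $\langle f,g\rangle$ refer to $L^2$ of the input distribution. For vectors in $\RR^n$, and functions evaluated on the sample, $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ and $\|\cdot\|_{q,n}$ refer to $L^2$ and $L^q$ of the uniform measure on $[n]$. The Euclidean norm is $|\cdot|$. Constants $c,C$ may depend on the fixed parameters. ``With high probability'' means with probability $1-o(1)$. We set $M=\exp(\log^{1/3}d)$, which exceeds every power of $\log d$ and is $d^{o(1)}$.

\subsection{Duality and Gaussian Width}

By homogeneity of the ReLU and Carath\'eodory's theorem, every minimizer solves the left-hand problem in
\begin{equation}\label{eq:dual}
\OPT:=\min_f\ r\|f\|_\cV+\frac1{2\eta}\|y-f\|_n^2
=\max_{\alpha\in\cK}\ \langle\alpha,y\rangle_n-\frac\eta2\|\alpha\|_n^2 .
\end{equation}
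Here $\cK=\{\alpha\in\RR^n:\langle\alpha,f\rangle_n\le r\text{ for all }f\in\cB\}$, and for $\eta=0$ the loss is read as the interpolation constraint. The equality is convex duality in $\RR^n$. At any pair of optima, $y-\hat f=\eta\alpha$ on the sample.

Let $G$ be the centered Gaussian process on $L^2$ with $\EE G(f)G(g)=\langle f,g\rangle$. Define
\[
\omega(u)=\frac1{\sqrt d}\,\EE\sup\{G(f):f\in\cB,\ \|f\|\le u\},\qquad \omega:=\omega(r).
\]
The number $\omega$ depends only on $n$ and $d$. Lemma~\ref{lem:flat} shows that $c\le\omega\le C$.

\section{Main Theorems}

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:regime} and Assumption~\ref{as:main} hold, and that $\eta=\eta_d\ge0$ is bounded. Then, in probability and uniformly over all minimizers $\hat f$,
\begin{equation}\label{eq:main}
\|\hat f-f^\circ\|_{L^q}\to0\qquad\text{for every fixed }1\le q<2 .
\end{equation}
Moreover, in the same sense,
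\begin{equation}\label{eq:formulas}
\|y-\hat f\|_n=\min\Big(\nu,\frac\eta\omega\Big)+o(1),\qquad
\|\hat f\|_\cV=\sqrt{\frac nd}\left(\frac1\omega\Big(\nu-\frac\eta\omega\Big)_++o(1)\right).
\end{equation}
\end{theorem}

\begin{corollary}[Low-degree plus sparse]\label{cor:main}
Theorem~\ref{thm:main} applies to $f^\circ=f_k+\sum_{j=1}^Rc_jP_j(\beta_j^Tx)$ whenever $R\le n/d^{1+\gamma/2}$. Here $f_k$ is any polynomial of degree at most $k$ with $\|f_k\|\le1$, the $\beta_j$ are arbitrary unit vectors, the $P_j$ have degree at most $K$ and Gaussian $L^2$ norm at most one, and $\sum_jc_j^2\le1$.
\end{corollary}

\begin{theorem}[Converse]\label{thm:converse}
Under \eqref{eq:regime}, with high probability over the inputs, the following holds for every $y\in\RR^n$ and every $\lambda\ge0$. All minimizers satisfy
\[
\|\hat f\|_\cV\le B:=C\sqrt{n/d}\,\|y\|_{4,n}.
\]
Hence their distance to any target, in any norm, is at least the distance of that target to $B\cB$. Also $|\langle\hat f,h\rangle|\le B\sup_\theta\langle\phi_\theta,h\rangle$ for every $h\in L^2$.
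\end{theorem}

\noindent\textbf{Remark 1.} The network starts to fit noise at $\lambda=\nu\omega\sqrt{d/n}$. Below this value its training residual falls linearly to zero, while its test predictions do not change. If $\|f^\circ\|_{L^4}=O(1)$, then \eqref{eq:main} implies that $\hat f$, clipped at a slowly growing level, converges to $f^\circ$ in $L^2$. When $f_{hi}=0$, the clipped interpolant thus attains the Bayes risk.

\medskip
\noindent\textbf{Remark 2.} In \cite{nbl} the sparse term has degree $k+1$ and the sample size is $d^k\,\mathrm{poly}(R)$. Corollary~\ref{cor:main} allows any fixed degree, and needs only the parameter count $d^k+Rd$ times an arbitrarily small power of $d$. Conclusion \eqref{eq:main} also holds for noiseless labels $y=f^\circ(x)$, as used there (Appendix~\ref{app:main}).

\medskip
\noindent\textbf{Remark 3.} The two theorems place the sample complexity of a target at $d$ times its squared approximate variation norm. For example, let $4$ divide $d$ and take $f^\circ=\frac4d(\sum_{i\le d/4}x_{4i-3}x_{4i-2})(\sum_{i\le d/4}x_{4i-1}x_{4i})$, where subscripts denote coordinates. Its tensor has nuclear norm $O(d)$ and injective norm $O(1/d)$. By Appendix~\ref{app:facts} it is learned when $k\ge3$. When $k\le2$, every minimizer is asymptotically orthogonal to it.

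\section{Proof Sketch}

We first prove estimates that lose logarithms. We then show that the Gaussian width does not notice such losses, which lets us recover sharp constants.

\subsection{Expressivity and Uniform Convergence}

\begin{lemma}\label{lem:crude}
There is $L=\log^Cd$ such that, with high probability:
\begin{enumerate}
\item[(a)] Every $f\in\cB$ has $\big|\|f\|_n-\|f\|\big|\le Lr$.
\item[(b)] If $f\in\cB$ and $\|f\|\le r$, then $\sum_{i\in J}|f(x_i)|\le C\sqrt{|J|d}\,\log^2(2n/|J|)$ for all nonempty $J\subseteq[n]$.
\item[(c)] If $f\in\cB$ and $\|f\|_n\le r$, then $\|f\|_{L^q}\le C_qr$ for all $1\le q<2$.
\item[(d)] Every $y\in\RR^n$ has an interpolant with $\|f\|_\cV\le L\|y\|_n/r$. Equivalently, $\|\alpha\|_n\le L$ on $\cK$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:background}.

\subsection{The Gaussian Width}

The following lemma is Goal \#1 for Gaussian white noise. Shrinking the allowed $L^2$ norm by a factor $M^2$ costs almost no correlation with the noise.

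\begin{lemma}[The width is flat]\label{lem:flat}
Under \eqref{eq:regime}, $\omega(Mr)-\omega(r/M)\to0$ and $c\le\omega\le C$.
\end{lemma}

The network that best fits $G$ is a rotation-equivariant function of $G$. After smoothing, it is close to a sum of tensor networks in the Hermite coefficients of $G$. Each tensor network carries an integer $j$. Its variation norm is at most about $d^{j/2}$, and its correlation with any neuron is at most about $d^{-j/2}$. Terms with $j<k$ can be subtracted at negligible cost. Terms with $j\ge k$ cannot be large in any element of $\cB$. Nothing lies in between, which is where \eqref{eq:regime} is used. See Appendix~\ref{app:width}.

\subsection{The Dual Ball}

We next pass from white noise to the sample.

\begin{lemma}[Fitting all label vectors]\label{lem:fit}
There is $\varepsilon=\varepsilon_d\to0$ such that the following holds with high probability. For every $I\subseteq[n]$ with $|I|\ge n/L^6$ and every $a\in[-1,1]^I$, some $f\in\cB$ satisfies
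\[
\sum_{i\in I}a_if(x_i)\ge\sqrt d\,\big(\omega|a|-\varepsilon\sqrt{|I|}\big),\qquad
\sum_{i\notin I}f(x_i)^2\le dM^{-1/2}.
\]
\end{lemma}

We start from white noise and trade it for samples one at a time, reweighting the neurons after each trade. A penalty keeps the network small in $L^2$ and its neurons spread over many directions. Lemma~\ref{lem:flat} makes this penalty nearly free. Because of the penalty, a trade fails with probability only $M^{-c}$. The whole procedure then fails rarely enough for a union bound over $I$ and $a$. Applying the lemma to the level sets of a dual vector gives our main structural result.

\begin{theorem}\label{thm:ball}
With high probability, every $\alpha\in\cK$ is a sum $\alpha'+\alpha''$ of vectors with disjoint supports such that, uniformly in $\alpha$,
\[
\|\alpha'\|_n\le1/\omega+o(1),\qquad \|\alpha''\|_{4/3,n}=o(1).
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:ball}.

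\subsection{Generalization}

The radius $1/\omega$ cannot be improved in the direction of the noise.

\begin{lemma}\label{lem:noise}
Let $\zeta\sim\cN(0,I_n)$ be independent of the inputs. With high probability, $\langle\zeta,f\rangle_n\le(\omega+o(1))r$ for all $f\in\cB$ with $\|f\|_n\le r\log d$.
\end{lemma}

So the dual solution lies essentially in a Euclidean ball, and has the largest objective value that this ball allows. It must then be nearly proportional to the noise, which is Goal \#2. One more observation turns this into a statement about test points.

\begin{lemma}[Leave-one-out signs]\label{lem:sign}
Let $\hat f$ be any minimizer. Add a sample $(x_0,y_0)$, replace $\lambda$ by $n\lambda/(n+1)$, and let $\alpha$ be any dual optimum of the new problem. Then $\alpha_0\,(y_0-\hat f(x_0))\ge0$.
\end{lemma}

If $\hat f(x_0)$ were far from $f^\circ(x_0)$, the label $y_0$ would fall between them with constant probability. Then $\alpha_0$ would not have the sign of the noise. The two lemmas are proved in Appendix~\ref{app:gen}, and the main theorems in Appendix~\ref{app:main}.

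\section{Conclusion}

At its optimum, a two-layer network with weight decay learns the part of the target that is cheaper than memorization, and memorizes noise and generic high-degree terms without harm. Low-degree plus sparse polynomials are the basic example of the cheap part. No regularizer against overfitting is needed to learn them.

Several questions remain. Unlike \cite{nbl}, we give no polynomial-time algorithm, and we do not show that gradient descent reaches these minimizers. We prove $L^2$ convergence only after clipping. In dimension one, $q<2$ and $q=2$ do behave differently \cite{jvs}. When the expensive part of the target is not generic, we have Theorem~\ref{thm:converse} but no formula for the predictor. Finally, we conjecture that $\omega$ converges to the ground state energy of the spherical spin glass given by the Hermite coefficients of the ReLU above degree $k$, optimized over the bias.

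\appendix

\section{Technical Background}\label{app:background}

\subsection{Hermite Polynomials and Gaussian Processes}\label{app:facts}

We use Gaussian concentration, the Poincar\'e inequality, hypercontractivity, Wick products, and the contraction, Dudley and Sudakov--Fernique inequalities in their standard forms \cite{janson,vershynin}.

Let $h_p$ be the orthonormal Hermite polynomials. We identify $\cH_p$ isometrically with the symmetric tensors of order $p$, so that $h_p(v^Tx)$ corresponds to $v^{\otimes p}$ for unit $v$. Let $\|T\|_\inj=\max\langle T,v_1\otimes\dots\otimes v_p\rangle$ over unit vectors, and let $\|\cdot\|_\nuc$ be the dual norm. For $p\ge1$,
\begin{equation}\label{eq:tensor}
\|T\|_\nuc\le d^{(p-1)/2}\|T\|_F,\qquad \sup_{f\in\cB}\langle f,T\rangle\le\|T\|_\inj .
\end{equation}
The first bound comes from cutting $T$ into $d^{p-1}$ fibers. The second holds because each $\phi_\theta$ is a ridge function of norm at most one.

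The Ornstein--Uhlenbeck operator $U_t$ multiplies $\cH_p$ by $e^{-tp}$. With $Z\sim\cN(0,1)$,
\[
U_t\phi_\theta(x)=\epsilon\,\EE\big(e^{-t}w^Tx+b+\sqrt{1-e^{-2t}}\,|w|Z\big)_+ ,
\]
so $U_t\cB\subseteq\cB$ by Jensen's inequality. Let $\phi_\theta^{\le D}$ and $\phi_\theta^{>D}$ be the parts of $\phi_\theta$ of degree at most $D$ and above $D$. Since $|\nabla\phi_\theta|\le1$, we have $\|\phi_\theta^{>D}\|^2\le1/D$ and $\|\phi_\theta-U_t\phi_\theta\|^2\le t$.

For a fixed sign, $\theta\mapsto\phi_\theta\in L^2$ is $1$-Lipschitz. We take a version of $G$ that is continuous in $\theta$ and has $G(f_\mu)=\int G(\phi_\theta)\,d\mu$. Then $\|G\|_*:=\sup_\cB G$ satisfies $\EE\|G\|_*^4\le Cd^2$. Consider a Gaussian process with Lipschitz increments on a bounded subset of $\RR^{O(d)}$ and variances at most $\delta^2\le1/4$. By Dudley's inequality its expected supremum is at most
\begin{equation}\label{eq:dudley}
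C\delta\sqrt{d\log(1/\delta)} .
\end{equation}

\begin{lemma}[Expressing polynomials]\label{lem:poly}
(a) Let $P$ be a univariate polynomial, $T\ge1$ and $|v|\le T$. There is a function that equals $P(v^Tx)$ wherever $|v^Tx|\le T$ and has variation norm at most $CT^2\max_{[-T,T]}(|P|+|P'|+|P''|)$.

(b) Let $h\in\cH_p$ with $p\le\lceil\log^{2/3}d\rceil$. There is $g$ with $\|g\|_\cV\le(\log d)^{C(p+1)}\|h\|_\nuc$ and $\|g-h\|_{L^4}\le n^{-3}\|h\|_\nuc$.
\end{lemma}

\begin{proof}
For (a), put $t=v^Tx$ in
\[
P(0)+P'(0)\big(t_+-(-t)_+\big)+\int_0^T\big[P''(b)(t-b)_++P''(-b)(-t-b)_+\big]\,db .
\]
For (b), polarization writes $h$ as a combination of functions $h_p(v^Tx)$ with total coefficient at most $e^p\|h\|_\nuc$. Apply (a) to each with $T=\log d$. Each $L^4$ error is at most $T^{C(p+1)}e^{-T^2/16}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:crude}}

All inputs, and those of an independent ghost sample, have norm at most $2\sqrt d$ outside an event of probability $e^{-cd}$. On such points the functions in $\cB$ are bounded by $3\sqrt d$. For any $v$ such points, contraction gives $\EE\sup_\cB\sum_i\epsilon_if(x_i)\le C\sqrt{vd}$, for Rademacher or Gaussian $\epsilon_i$. So the fat-shattering dimension at scale $t$ is at most $Cd/t^2$, and clipping does not increase it.

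We use \cite[Theorem 4.4]{rv} in the following form. A class on $N$ points that is bounded by $R\ge t$, and has fat-shattering dimension $v$ at scale $ct$, has an $\ell_\infty$ cover of radius $t$ with log-size at most $Cv\log^2(2NR/(vt))$. So for $\cB$ clipped to $[-R,R]$, on at most $2n$ points,
\begin{equation}\label{eq:cover}
\log N_\infty(t)\le Cdt^{-2}\log^2(2+Rt/r^2).
\end{equation}

\paragraph{Part (a).} Let $\Delta_u=\EE\sup|\|f\|_n^2-\|f\|^2|$, over $f\in\cB$ with $\|f\|\le u$. After symmetrization, the increments are sub-Gaussian in the metric $2n^{-1/2}(\sup\|f\|_n)\max_i|f(x_i)-f'(x_i)|$. By \eqref{eq:cover}, and the volume bound for $t\le1/n$, we have $\int\sqrt{\log N_\infty(t)}\,dt\le C\sqrt d\log^2d$. Hence $\Delta_u\le Cr\log^2d\,\sqrt{u^2+\Delta_u}+e^{-cd}$, so $\Delta_u\le Cr\log^2d\,(u+r\log^2d)$. Apply Markov's inequality at the $O(\log d)$ dyadic values of $u\in[r,2]$. This gives $|\|f\|_n^2-\|f\|^2|\le L'r(\|f\|+L'r)$ on $\cB$ for a polylogarithmic $L'$, which implies (a).

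\paragraph{Parts (b) and (c).} For $r\le t\le6\sqrt d$ put $H_t=dt^{-2}\log^2(2t/r)\ge c\log^2d$. Let $C_1$ be a large constant. Consider the event that some $f\in\cB$ has $|f|\ge t$ at $C_1H_t$ or more points of one sample, but $|f|\ge t/2$ at no more than $8d/t^2$ points of the other.

Cover the class clipped to $[-t,t]$ at radius $t/8$ on both samples. By \eqref{eq:cover} this takes $e^{CH_t}$ functions. On the event, one of them shows the same imbalance at threshold $3t/4$. Swap paired points between the samples at random. By Hoeffding's inequality, a fixed function shows this imbalance with probability at most $2e^{-cC_1H_t}$. So the event has probability at most $e^{-H_t}$, and we may take a union bound over dyadic $t$.

If $\|f\|\le r$, the ghost sample has at most $8d/t^2$ points with $|f|\ge t/2$ with probability at least $1/2$. So, with high probability, all such $f$ have $\#\{i:|f(x_i)|\ge t\}\le CH_t$ for all $t\ge r$. Bound this count within $J$ by $|J|$ for $t\le\sqrt{d/|J|}$ and integrate over $t$. This gives (b).

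If $\|f\|_n\le r$, the real sample has at most $4d/t^2$ points with $|f|\ge t/2$. If also $n\PP(|f|\ge t)\ge2C_1H_t$, the ghost sample completes the event with probability at least $1/2$. So, with high probability, all such $f$ have $\PP(|f|\ge t)\le C(r/t)^2\log^2(2t/r)$ for $r\le t\le3\sqrt d$. Larger $t$ contribute $e^{-cd}$ to any fixed moment, since $|f(x)|\le|x|+1$. Integration gives (c).

\paragraph{Part (d).} By iteration, it suffices to fit each $y$ with $|y|=1$ to Euclidean error $1/2$ using variation norm $\log^Cd/\sqrt d$. Let $s=\lfloor d/\log^2d\rfloor$ and $\hat x_i=x_i/|x_i|$. With high probability, $|\hat x_i^Tx_j|\le\log d$ for all $i\ne j$. Also, by the restricted isometry property, the Gram matrix of any $2s$ of the vectors $x_i/\sqrt d$ is within $\delta=o(1)$ of the identity in operator norm.

Let $I$ index the $s$ largest entries of $y$ in absolute value, and put $v=\sum_{i\in I}y_ix_i/d$. The values $v^Tx_i$ are within Euclidean distance $\delta$ of $y$ on $I$, and have Euclidean norm at most $\delta$ on any $s$ other indices. So at most $s$ of the other values exceed $b=\delta/\sqrt s$ in size. The function $(v^Tx-b)_+-(-v^Tx-b)_+$ therefore fits $y1_I$ to error $3\delta$. Its norm is at most $C\log d/\sqrt d$.

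It remains to fit $y'=y1_{I^c}$, whose entries are at most $s^{-1/2}$ in size. Take $p=2k+4$ and $w\sim\cN(0,I_d)$, and define
\[
v(w)=\sum_iy_i'\,h_p(w^T\hat x_i)\,\hat x_i,\qquad
F(x)=\frac1{\sqrt d}\,\EE_w\Big[h_p\Big(\frac{w^Tx}{\sqrt d}\Big)\,v(w)^Tx\Big]=\sum_iy_i'\Big(\frac{\hat x_i^Tx}{\sqrt d}\Big)^{p+1}.
\]
By diagonal dominance, $F$ fits $y'$ to error $o(1)$. For the same reason, $\EE|v(w)|^2\le2$ and $\EE(v(w)^Tx_j)^2\le2\sum_iy_i'^2(\hat x_i^Tx_j)^2\le C\log^2d$. By hypercontractivity, outside a set of $w$ of superpolynomially small probability, $w/\sqrt d$ and $v(w)$ have polylogarithmic norms and polylogarithmic inner products with every $x_j$. Dropping that set changes $F$ on the sample by $o(1)$. Finally, $h_p(t_1)t_2$ is a fixed combination of powers of $t_1+lt_2$ for $0\le l\le p+1$. Apply Lemma~\ref{lem:poly}(a) to each power. \qed

\section{Gaussian Width Proofs}\label{app:width}

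\subsection{Tensor Networks}

Let $D=\lceil\log^{2/3}d\rceil$, so that $(\log d)^{O(D)}=d^{o(1)}$. Let $G_p$ be the standard Gaussian element of $\cH_p$ that represents $G$ on that space.

A \emph{diagram} $\Gamma$ of type $(p;p_1,\dots,p_q)$, with $p_1\le\dots\le p_q$, has $p$ output slots and $q$ vertices. Vertex $l$ has $p_l$ slots, and all slots are paired by a perfect matching. The \emph{weight} of the type is $p+\sum_l(p_l+1)$. There are $d^{o(1)}$ diagrams of weight at most $D$.

Let $K_\Gamma$ be the unit tensor with a factor $I_d/\sqrt d$ for each pair. Distinct diagrams of one type have $0\le\langle K_\Gamma,K_{\Gamma'}\rangle\le1/d$. Contract $K_\Gamma$ with the Wick product ${:}G_{p_1}\otimes\dots\otimes G_{p_q}{:}$ and symmetrize the outputs. This defines a random $T_\Gamma\in\cH_p$. View $\Gamma$ as a graph whose nodes are the vertices and the output slots, and put
\[
j(\Gamma)=p-\#\{\text{components that contain an output slot}\}.
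\]

\begin{lemma}\label{lem:diagram}
Uniformly over diagrams of weight at most $D$, we have $\EE\|T_\Gamma\|_\nuc\le d^{j(\Gamma)/2+o(1)}$ and $\EE\|T_\Gamma\|_\inj\le d^{-j(\Gamma)/2+o(1)}$.
\end{lemma}

\begin{proof}
Let $W_1,\dots,W_q$ be independent tensors of orders $p_1,\dots,p_q$ with i.i.d.\ standard Gaussian entries. Realize each $G_{p_l}$ as the normalized, symmetrized sum of those $W$'s that have order $p_l$. Then $\EE[W_1\otimes\dots\otimes W_q\mid G]$ is the Wick product above times a constant that is at least $q^{-q/2}$. By Jensen's inequality, it suffices to bound the contraction of $K_\Gamma$ with $W_1\otimes\dots\otimes W_q$. This is a tensor product of independent tensors, one per component, each with expected squared Frobenius norm one. Both norms are submultiplicative under tensor products and do not increase under symmetrization.

Components without outputs contribute a factor at most one. Take a component with $p'\ge1$ outputs and $q'$ vertices. Its expected nuclear norm is at most $d^{(p'-1)/2}$ by \eqref{eq:tensor}. We claim that its expected injective norm is at most $(5p')^{p'}C^{q'}d^{-(p'-1)/2}$. Multiplying over components then proves the lemma.

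If $q'=0$, the component is $I_d/\sqrt d$ and the claim is clear. Otherwise let $e$ be the number of pairs that contain no output, so that the normalization is $d^{-(e+p')/2}$. Contract fixed unit vectors into the outputs. This leaves an i.i.d.\ Gaussian tensor at each vertex. So does taking the trace along a loop, up to a factor $\sqrt d$.

By connectivity, we can order the vertices so that each one but the last has $o_l\ge1$ edges to later vertices. The last has $o_l=0$. Contract in this order. Step $l$ multiplies the current tensor $\Psi$, viewed as a matrix, by an independent Gaussian matrix with $d^{o_l}$ rows. The new Frobenius norm has mean at most $d^{o_l/2}\|\Psi\|_F$ and is $\|\Psi\|_F$-Lipschitz in that matrix. So its conditional $L^d$ norm is at most $(d^{o_l/2}+C\sqrt d)\|\Psi\|_F$. The final scalar thus has $L^d$ norm at most $C^{q'}d^{(e+1)/2}d^{-(e+p')/2}$.

The injective norm is at most twice the maximum over a product of $1/(2p')$-nets of the sphere, which has at most $(5p')^{dp'}$ points. The expected maximum of $N$ variables is at most $N^{1/d}$ times their largest $L^d$ norm. This proves the claim.
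\end{proof}

\subsection{Proof of Lemma~\ref{lem:flat}}

\paragraph{Smoothing.} Put $u=Mr$ and $t=\log^{-1/6}d$. Let $f(G)$ be the maximizer of least $L^2$ norm in the definition of $\omega(u)$. It is unique, and hence equivariant under $O(d)$. Let $S=e^{-t}U_t$ and $\tilde G=SG+\sqrt{I-S^2}\,G'$, where $G'$ is an independent copy of $G$. Define
\[
h=\EE[U_tf(\tilde G)\mid G]\in\cB .
\]
Since $\EE[G\mid\tilde G]=S\tilde G$, we have $\EE G(h)=e^{-t}\EE G(U_{2t}f(G))$. Applying \eqref{eq:dudley} to $G(\phi_\theta-U_{2t}\phi_\theta)$ gives
\begin{equation}\label{eq:smooth}
\EE G(h)\ge(\omega(u)-o(1))\sqrt d .
\end{equation}

\paragraph{Expansion.} For a random function write $[h]=(\EE\|h\|^2)^{1/2}$. Expand $f(G)$ in Hermite degree in $x$ and in Wick products of the $G_p$. The terms are orthogonal and are indexed by types. Passing from $f(G)$ to $h$ multiplies a term by $e^{-t\cdot\text{weight}}$. So the part $h_{>}$ of $h$ with weight above $D$ has $[h_>]\le e^{-tD}u=o(r/M)$.

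Each remaining term has a coefficient tensor that is invariant under $O(d)$. We take it symmetric within the outputs, within each vertex, and under exchange of vertices of equal order. Its norm is then within a factor $D^D$ of the norm of the term. By the first fundamental theorem of invariant theory, $O(d)$-invariant tensors are spanned by the $K_\Gamma$. Their Gram matrix is $I+o(1)$ in operator norm. So the expansion is unique, and
\[
h-h_>=\sum_\Gamma c_\Gamma T_\Gamma,\qquad \sum_\Gamma|c_\Gamma|\le d^{o(1)}u .
\]

\paragraph{Splitting.} Let $h'$ collect the terms with $j(\Gamma)\le k-1$, and $h''$ the others. Let $c''$ be the sum of $|c_\Gamma|$ over the latter. The symmetries above preserve $j$, so both parts have symmetric coefficient tensors. Near-orthogonality of the $K_\Gamma$ then gives $c''\le d^{o(1)}[h'']$ and $|\EE\langle h',h''\rangle|\le d^{o(1)}c''u/d$. Since $h\in\cB$, \eqref{eq:tensor} and Lemma~\ref{lem:diagram} give
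\[
[h'']^2=\EE\langle h,h''\rangle-\EE\langle h',h''\rangle\le d^{o(1)}c''\,(d^{-k/2}+u/d).
\]
As $d^{-k/2}\le rd^{-\gamma/2}$, we get $[h'']=o(r/M)$.

The Hermite components of $h'$ have expected total nuclear norm at most $d^{o(1)}u\,d^{(k-1)/2}\le d^{-\gamma/2+o(1)}$. By Lemma~\ref{lem:poly}(b), with high probability there is $g$ with $\|g\|_\cV=o(1)$ and $\|g-h'\|\le n^{-2}$. So, with high probability,
\[
\|h-g\|_\cV\le1+o(1),\qquad \|h-g\|\le r/M,\qquad G(h-g)\ge G(h)-o(1)\|G\|_* .
\]
The exceptional event contributes $o(\sqrt d)$ to \eqref{eq:smooth}, since $|G(h)|\le\|G\|_*$. Hence $\omega(r/M)\ge\omega(Mr)-o(1)$.

\paragraph{The size of $\omega$.} The upper bound follows from $\EE\|G\|_*\le C\sqrt d$. For the lower bound take $p=2k+4$. The $p$th Hermite coefficient $\sigma_p$ of the ReLU is nonzero. Let $\beta=\mathrm{sign}(\sigma_p)\sqrt{d/8}$. Let $\mu$ have density $\exp(\epsilon\beta\langle G_p,v^{\otimes p}\rangle-\beta^2/2)$ with respect to the uniform measure on the triples $(\epsilon,v,0)$. Its mass has mean one, and $\EE G(f_\mu)=|\sigma_p|\sqrt{d/8}$.

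Let $\rho$ be the inner product of two independent uniform unit vectors. The variance of the mass is $\EE\cosh(\beta^2\rho^p)-1$, and $\EE\|f_\mu\|^2\le\EE\sinh(\beta^2\rho^p)$. The moments of $\sqrt d\rho$ are at most Gaussian, so both quantities are at most $\EE[\beta^2\rho^pe^{\beta^2\rho^2}]\le Cd^{1-p/2}=o(r^2)$. With high probability, then, the mass is $1+o(1)$ and $\|f_\mu\|\le r/2$. The exceptional event contributes $o(\sqrt d)$ to $\EE G(f_\mu)$ by H\"older's inequality. So $\omega\ge|\sigma_p|/\sqrt8-o(1)$. \qed

\section{Dual Ball Proofs}\label{app:ball}

Fix a small constant $\delta>0$ and write $\bar\delta=\delta\log(1/\delta)$. Constants that depend on $\delta$ are written $C_\delta$. For a measure $\mu$ on $\Theta$, let $\Sigma_\mu=\int ww^Td\mu$.

\subsection{A Well-Spread Solution for White Noise}

\begin{lemma}\label{lem:spread}
There is a finitely supported probability measure $\pi$ on $\Theta$ with $f_\pi=0$ and $\|\Sigma_\pi\|_F^2\le2/d$, and a random probability measure $\mu_0=\mu_0(G)$, such that
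\[
\EE G(f_{\mu_0})\ge(\omega-C\bar\delta)\sqrt d,\quad
\|f_{\mu_0}\|\le\frac{2r}M,\quad
\|\Sigma_{\mu_0}\|_F\le\frac2M,\quad
\KL(\mu_0\|\pi)\le Cd\log\frac1\delta .
\]
\end{lemma}

\begin{proof}
Let $\ell=\lceil M^2\rceil$. For an $\ell$-dimensional subspace $E$ with projection $P_E$, put
\[
X_E=\sup\{G(f_\mu):\|f_\mu\|\le r/M,\ \Sigma_\mu\preceq P_E+2I/\ell\},
\]
where $\mu$ ranges over probability measures. Take a $1/\ell$-net of these projections, of log-size $Cd\ell\log\ell$. Since $\mathrm{tr}\,\Sigma_\mu\le1$, every $\mu$ meets the second constraint for some member of the net. Each $X_E$ is $(r/M)$-Lipschitz in $G$, and its mean does not depend on $E$. Therefore
\[
\omega(r/M)\sqrt d\le\EE X_E+C(r/M)\sqrt{d\ell\log\ell}=\EE X_E+o(\sqrt d).
\]
Average the maximizers for $\ell$ mutually orthogonal subspaces. By Lemma~\ref{lem:flat}, the resulting $\mu$ has $\EE G(f_\mu)\ge(\omega-o(1))\sqrt d$. It also has $\|f_\mu\|\le r/M$ and $\Sigma_\mu\preceq3I/\ell$.

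Write $(w,b)=(v\cos\varphi,\sin\varphi)$ with $|v|=1$. First round $\varphi$ to a grid of mesh $n^{-2}$. Then replace $v$ by a uniform point in the cap of radius $\delta$ around it. Finally round that point to an $n^{-2}$-net. Call the resulting law $\mu_0$. Let $\pi$ be the law of a uniform sign, a uniform grid angle and a rounded uniform direction.

The entropy bound follows from the measure of a cap. The loss in $\EE G$ is at most $C\bar\delta\sqrt d$ by \eqref{eq:dudley}. Rounding changes $f_\mu$ and $\Sigma_\mu$ by $O(n^{-2})$. Averaging $v$ over a cap is the same as averaging $x/|x|$ over a cap, so it contracts $L^2$. It replaces $vv^T$ by a convex combination of $vv^T$ and $I/d$, so it raises $\|\Sigma_\mu\|_{op}$ by at most $1/d$. Finally, $\|\Sigma\|_F^2\le\|\Sigma\|_{op}\,\mathrm{tr}\,\Sigma$.
\end{proof}

\subsection{Trading White Noise for One Sample}

Fix $I$ with $N=|I|\ge n/L^6$, and fix $a\in[-1,1]^I$. Put $\tau=\delta^{-1}\sqrt{d/N}\le d^{-\gamma/3}$. For signed measures on the support of $\pi$, define the quadratic form
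\[
\cP(\mu)=\frac{\|f_\mu\|^2}{r^2}+\frac1d\sum_{i\notin I}f_\mu(x_i)^2+\|\Sigma_\mu\|_F^2 ,
\]
and write $M\sqrt{Nd}\,\cP(\mu)=|A\mu|^2$ with $A$ linear. For $S\subseteq I$ and $0\le t\le\sqrt N$, let
\[
\Phi(S,t)=\EE_G\max_\mu\Big\{\sum_{i\in S}a_if_\mu(x_i)+tG(f_\mu)-\tfrac12|A\mu|^2-\tau^{-1}\KL(\mu\|\pi)\Big\},
\]
where $\mu$ ranges over probability measures. The maximizer $\hat\mu$ is unique and has full support. Call $S$ \emph{tame} if $\sum_{i\in S\cup I^c}f(x_i)^2\le n(\|f\|+Lr)^2$ for all $f\in\cB$.

\begin{lemma}\label{lem:step}
Fix the inputs indexed by $S\cup I^c$, and suppose that $S$ is tame. There is a number $\bar s=\bar s(S,t)\in[0,\tau]$ such that:
\begin{enumerate}
\item[(a)] $\EE_G\cP(\hat\mu)\le M^{-1/2}$.
\item[(b)] For $t'\ge t$, $\ \Phi(S,t')-\Phi(S,t)\le\frac12\bar s\,(t'^2-t^2)+C\tau d\,(t'-t)^2$.
\item[(c)] For $i\in I\setminus S$ and a fresh input $x_i$, with probability at least $1-C_\delta M^{-1/4}$,
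\[
\Phi(S\cup\{i\},t)-\Phi(S,t)\ge\tfrac12\bar s\,a_i^2-\delta^2\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (a).} Compare $\hat\mu$ with $\pi$ and divide by $\sqrt{Nd}$. Tameness gives
\[
\tfrac M2\cP(\hat\mu)\le\sqrt{\cP(\hat\mu)}+L+\|G\|_*/\sqrt d+1 .
\]
So $\EE_G\cP(\hat\mu)\le CL/M$.

\textbf{Part (b).} Write $(\cdot,\cdot)$ for the inner product of $L^2(\hat\mu)$. On its mean-zero subspace define
\[
\mathcal E(h,h')=\langle A(h\hat\mu),A(h'\hat\mu)\rangle+\tau^{-1}(h,h').
\]
Let $Qv$ be the mean-zero function with $\mathcal E(Qv,h)=(v,h)$ for all mean-zero $h$. Then $Q$ is self-adjoint and $0\preceq Q\preceq\tau$. Regard the maximum as a function of its linear term. By implicit differentiation, its Hessian is $v\mapsto(v,Qv)$.

Let $\phi(x)$ denote the function $\theta\mapsto\phi_\theta(x)$. Put $s(x)=(\phi(x),Q\phi(x))$ and $\bar s=\EE_G\EE_xs(x)$. Gaussian integration by parts gives $\partial_t\Phi=t\bar s$. Also $\partial_t^2\Phi\le\tau\EE\|G\|_*^2\le C\tau d$ everywhere. Since $t(t'-t)\le(t'^2-t^2)/2$, part (b) follows.

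\textbf{Part (c).} We first show that, for every $G$ and every $\theta$ in the support,
\begin{equation}\label{eq:response}
\big\|x\mapsto(Q\phi(x))_\theta\big\|\le6\tau .
\end{equation}
Let $e_\theta$ be the point mass at $\theta$, and let $z=A(e_\theta-\hat\mu)$. Test the definition of $Q$ against the density of $e_\theta-\hat\mu$. This gives
\[
\tau^{-1}(Q\phi(x))_\theta=\phi_\theta(x)-f_{\hat\mu}(x)-\big\langle z,A\big((Q\phi(x))\hat\mu\big)\big\rangle .
\]
The last inner product equals $f_{h_0\hat\mu}(x)$, where $h_0$ solves $\mathcal E(h_0,h)=\langle z,A(h\hat\mu)\rangle$ for all mean-zero $h$. Taking $h=h_0$ shows that $|A(h_0\hat\mu)|\le|z|$. Put $\kappa=M\sqrt{Nd}/r^2$. Then $\kappa\|f_{h_0\hat\mu}\|^2\le|A(h_0\hat\mu)|^2$. Tameness gives $|Ae_{\theta'}|^2\le4\kappa$ for every $\theta'$, so $|z|\le4\sqrt\kappa$. Hence $\|f_{h_0\hat\mu}\|\le4$, which proves \eqref{eq:response}.

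Now let $D=\lceil4/\delta^2\rceil$, $x=x_i$ and $h=a_iQ\phi^{\le D}(x)$. Each $h_\theta$ is a polynomial of degree at most $D$ in $x$. By \eqref{eq:response} and hypercontractivity, $\EE_x|h_\theta|^q\le C_{\delta,q}\tau^q$ for every fixed $q$. Let $\tilde h$ be $h1_{|h|\le1/2}$ minus its $\hat\mu$-mean. Then $(1+\tilde h)\hat\mu$ is a probability measure, and we use it as a competitor after adding sample $i$. First-order optimality of $\hat\mu$, and the inequality $(1+v)\log(1+v)-v\le(v^2+|v|^3)/2$, show that the maximum increases by at least
\[
a_if_{\hat\mu}(x)+a_i(\phi(x),\tilde h)-\tfrac12\mathcal E(\tilde h,\tilde h)-\tfrac1{2\tau}\textstyle\int|\tilde h|^3d\hat\mu .
\]
The last term has mean at most $C_\delta\tau^2$ over $x$. The mean of $(h-\tilde h,h-\tilde h)$ is smaller than any power of $1/d$, and the form $\mathcal E$ has polynomially bounded norm. So we may replace $\tilde h$ by $h$ in the two middle terms. They become
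\[
\tfrac12a_i^2\big[s(x)-(\phi^{>D}(x),Q\phi^{>D}(x))\big].
\]
Put $\psi(x)=\int\phi_\theta^{>D}(x)^2d\hat\mu$. The increase is then at least
\begin{equation}\label{eq:gain}
a_if_{\hat\mu}(x)+\tfrac12a_i^2s(x)-\tfrac\tau2\psi(x)-\mathrm{Err}(x),\qquad \EE_x|\mathrm{Err}(x)|\le C_\delta\tau^2 .
\end{equation}

It remains to control the first three terms.
\begin{itemize}
\item We have $\|f_{\hat\mu}\|^2\le r^2\cP(\hat\mu)\le\delta^2\tau^2\cP(\hat\mu)$.
\item We have $\nabla s=2\int(Q\phi)_\theta\nabla\phi_\theta\,d\hat\mu$ with $\nabla\phi_\theta\in\{0,\pm w\}$. So the Poincar\'e inequality gives $\Var_xs\le4\tau^2\|\Sigma_{\hat\mu}\|_{op}$.
\item We have $\EE_x\psi\le\delta^2/4$ and $\|\phi_\theta^{>D}\|_{L^4}\le C_\delta|w|$. Ridge functions in unit directions $v,v'$ have correlation at most $|v^Tv'|$. So $\Var_x\psi\le C_\delta\iint|w^Tw'|\,d\hat\mu\,d\hat\mu\le C_\delta\|\Sigma_{\hat\mu}\|_F$.
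\end{itemize}
Average \eqref{eq:gain} over $G$. The variance of an average is at most the average variance, and $\EE_G\|\Sigma_{\hat\mu}\|_F\le M^{-1/4}$ by (a). By Chebyshev's and Markov's inequalities, each of the four terms loses at most $\delta^2\tau/4$ relative to $\frac12a_i^2\bar s$, except with probability $C_\delta M^{-1/4}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fit}}

By Markov's inequality, with high probability $d^{-1}\sum_{i\le n}\EE_Gf_{\mu_0}(x_i)^2\le M^{-3/2}$. Let $\Omega$ be the intersection of this event with that of Lemma~\ref{lem:crude}. On $\Omega$ every set is tame. Also, using $\mu_0$ as a competitor, on $\Omega$ we have for all $I$ and $a$
\begin{equation}\label{eq:start}
\Phi(\emptyset,|a|)\ge\omega\sqrt d\,|a|-C\bar\delta\sqrt{Nd}.
\end{equation}

Fix $I$, and fix $a$ with entries in a grid of mesh $L^{-2}$. Reveal the inputs outside $I$, and start from $S=\emptyset$ and $t=|a|$. Go through $i\in I$ in order. First lower $t^2$ by $a_i^2$, and then reveal $x_i$. If the inequality of Lemma~\ref{lem:step}(c) holds, add $i$ to $S$. Otherwise call $i$ \emph{bad} and skip it. Stop if $S$ ceases to be tame.

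Given the past, each step is bad with probability at most $C_\delta M^{-1/4}$. So the probability of $N/\log^{1/4}d$ or more bad steps is at most
\[
2^N\big(C_\delta M^{-1/4}\big)^{N/\log^{1/4}d}\le\exp\big(-cN\log^{1/12}d\big).
\]
For each $N$, there are $\exp(O(N\log\log d))$ choices of $I$ and $a$. So, with high probability, $\Omega$ holds and all of these runs have fewer bad steps than that. Work on this event.

Apply parts (b) and (c) of Lemma~\ref{lem:step} at the lowered value of $t$. Apart from the term $C\tau d(t'-t)^2$, a good step lowers $\Phi$ by at most $\delta^2\tau$, and a bad step by at most $\tau/2$. Since $t'^2-t^2\le1$, we have $(t'-t)^2\le\int_{t^2}^{t'^2}\min(1,1/v)\,dv$. The total decrease is therefore at most
\[
N\delta^2\tau+N\tau\log^{-1/4}d+C\tau d\,(1+\log N)\le2\delta\sqrt{Nd}.
\]
At the end $t=0$, so $f=f_{\hat\mu}$ does not depend on $G$. The penalties are nonnegative, so \eqref{eq:start} gives
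\[
\sum_{i\in S}a_if(x_i)\ge\omega\sqrt d\,|a|-C\bar\delta\sqrt{Nd}.
\]
Lemma~\ref{lem:step}(a) gives $\|f\|\le r$ and $\sum_{i\notin I}f(x_i)^2\le dM^{-1/2}$. By Lemma~\ref{lem:crude}(b), the bad indices contribute at most $C\sqrt{Nd}\,(\log\log d)^2\log^{-1/8}d$ in absolute value. By Lemma~\ref{lem:crude}(a), moving $a$ off the grid changes each side by $O(\sqrt{Nd}/L)$. The constant $C$ in front of $\bar\delta$ does not depend on $\delta$, so we may let $\delta\to0$ slowly. \qed

\subsection{Proof of Theorem~\ref{thm:ball}}

Let $\alpha\in\cK$, so that $\sum_i\alpha_if(x_i)\le\sqrt{nd}$ on $\cB$. Suppose that $|I|\ge n/L^6$ and $|\alpha_i|\le T$ on $I$. Apply Lemma~\ref{lem:fit} to $a=\alpha_I/T$. By Lemma~\ref{lem:crude}(d), the indices outside $I$ contribute at most $LM^{-1/4}\sqrt{nd}$ in absolute value. Hence
\begin{equation}\label{eq:level}
\omega\|\alpha1_I\|_n\le1+o(1)+\varepsilon T\sqrt{|I|/n}.
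\end{equation}
For $j\ge0$ let $I_j=\{i:2^j<|\alpha_i|\le2^{j+1}\}$. If $|I_j|\ge n/L^6$, then \eqref{eq:level} and $\omega\ge c$ give $|I_j|\le Cn4^{-j}$. Otherwise $|I_j|\le n\min(L^{-6},L^24^{-j})\le n2^{-3j/2}$.

Now take $T=\varepsilon^{-1/2}$ and $I=\{i:|\alpha_i|\le T\}$, and put $\alpha'=\alpha1_I$ and $\alpha''=\alpha1_{I^c}$. Summing over the level sets gives $\|\alpha''\|_{4/3,n}^{4/3}\le CT^{-1/6}$. In particular $|I|\ge n/2$, so \eqref{eq:level} gives $\omega\|\alpha'\|_n\le1+o(1)$. \qed

\section{Generalization Proofs}\label{app:gen}

\subsection{Proof of Lemma~\ref{lem:noise}}

Condition on inputs of norm at most $2\sqrt d$ that satisfy Lemma~\ref{lem:crude}. Put $X(f)=\sqrt n\langle\zeta,f\rangle_n$, $u=Mr$ and $\ell=\lceil u^{-2}\log^2d\rceil$. Let $\mathcal F$ consist of $0$ and all averages $F$ of $\ell$ neurons from an $n^{-2}$-net of $\Theta$ that have $\|F\|_n\le u/2$. Then $\log|\mathcal F|\le Cdu^{-2}\log^3d$.

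Let $f_\mu\in\cB$ have $\|f_\mu\|_n\le r\log d$. Draw $\ell$ neurons from $\mu$, round them to the net, and average. By Chebyshev's inequality the result lies in $\mathcal F$ except with probability $C/\log^2d$. Taking the mean over the draw,
\[
X(f_\mu)\le\max_{\mathcal F}X+\frac C{\log^2d}\sup_\cB X+\frac{C\|\zeta\|_n}n .
\]
The last two terms have mean $o(\sqrt d)$.

By Lemma~\ref{lem:crude}(a), all $F,F'\in\mathcal F$ satisfy $\|F\|\le u$ and $\|F-F'\|_n^2\le\|F-F'\|^2+4Lru$. Apply the Sudakov--Fernique inequality to $X(F)$ and $G(F)+\sqrt{2Lru}\,\xi_F$, where the $\xi_F$ are independent standard Gaussians. With Lemma~\ref{lem:flat}, this gives
\[
\EE\max_{\mathcal F}X\le\omega(u)\sqrt d+C\sqrt{dL\log^3d/M}=(\omega+o(1))\sqrt d .
\]
The maximum is $u$-Lipschitz in $\zeta$, so it concentrates around its mean. \qed

\subsection{Proof of Lemma~\ref{lem:sign}}

Put $\Lambda=n\lambda$. Let $V$ and $V^+$ be the minimum of $\|f\|_\cV+\frac1{2\Lambda}\sum_i(y_i-f(x_i))^2$ without and with the new sample. Clearly $V\le V^+$. After a positive rescaling, $\alpha$ satisfies $\sum_{i\ge0}\alpha_if(x_i)\le\|f\|_\cV$ for all $f$, and $V^+=\sum_{i\ge0}(\alpha_iy_i-\frac\Lambda2\alpha_i^2)$. Therefore
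\[
V^+\le\|\hat f\|_\cV+\sum_{i\ge0}\Big(\alpha_i\big(y_i-\hat f(x_i)\big)-\frac\Lambda2\alpha_i^2\Big)\le V+\alpha_0\big(y_0-\hat f(x_0)\big).
\]
This includes $\Lambda=0$, where the terms with $i\ge1$ vanish. \qed

\section{Proofs of the Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:converse}}

A minimizer has variation norm at most that of any interpolant. By \eqref{eq:dual}, the least norm of an interpolant is $r^{-1}\max_\cK\langle\alpha,y\rangle_n$. Theorem~\ref{thm:ball} gives $\|\alpha\|_{4/3,n}\le C$ on $\cK$, and H\"older's inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

All $o(1)$ terms below are in probability, uniformly over primal and dual optima.

\paragraph{Reduction to white noise.} Put $z_i=y_i-f^\circ(x_i)$. Given the inputs, $z$ is Gaussian with covariance $\mathbf C=\sigma^2I+\sum_p\nu_p^2\mathbf C_p$. Here $\mathbf C_p$ is the reproducing kernel of $\cH_p$ on the sample, divided by $\dim\cH_p$. Its off-diagonal entries have second moment $1/\dim\cH_p\le Cd^{-k-1}$. By Mehler's formula, its diagonal entries differ from $(|x_i|^2/d)^p$ by $O(1/d)$ in $L^2$.

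Write $z=\mathbf C^{1/2}\zeta$, with $\zeta$ standard Gaussian and independent of the inputs. Then
\[
\EE\|z-\nu\zeta\|_n^2\le\frac{\EE\|\mathbf C-\nu^2I\|_F^2}{n\nu^2}\le Cd^{-\gamma}.
\]
In particular $\|z\|_n=\nu+o(1)$. Also $\|z\|_{4,n}$ is bounded in probability.

\paragraph{The dual value.} Let $\alpha=\alpha'+\alpha''$ be a dual optimum, split as in Theorem~\ref{thm:ball}. We have
\[
|\langle\alpha,f^\circ\rangle_n|\le r\|g\|_\cV+C\|f^\circ-g\|_{4,n}=o(1),\qquad \langle\alpha'',z\rangle_n=o(1).
\]
Hence
\begin{equation}\label{eq:upper}
\OPT=\langle\alpha',z\rangle_n-\tfrac\eta2\|\alpha'\|_n^2-\tfrac\eta2\|\alpha''\|_n^2+o(1)\le C .
\end{equation}

\paragraph{The primal value.} Let $f=\hat f-g$. Since $\OPT\le C$ and $\eta$ is bounded,
\begin{equation}\label{eq:bounded}
r\|f\|_\cV\le C,\qquad \|f\|_n\le C .
\end{equation}
Apply Lemma~\ref{lem:noise} to $f/\max(\|f\|_\cV,\,C/(r\log d))$. This gives $\langle z,f\rangle_n\le\nu\omega r\|\hat f\|_\cV+o(1)$. Put $\chi=\min(1/\eta,1/(\nu\omega))$, which is bounded above and below. Then $r\|\hat f\|_\cV\ge\chi\langle z,f\rangle_n-o(1)$. The loss term in \eqref{eq:dual} is at least $\chi\langle z,y-\hat f\rangle_n-\frac\eta2\chi^2\|z\|_n^2$. Adding the two bounds,
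\begin{equation}\label{eq:lower}
\OPT\ge\chi\nu^2-\tfrac\eta2\chi^2\nu^2-o(1).
\end{equation}

\paragraph{The dual solution.} Expand $\|\alpha'-\chi z\|_n^2$, and bound $\langle\alpha',z\rangle_n$ from below using \eqref{eq:upper} and \eqref{eq:lower}. This gives
\begin{equation}\label{eq:aligned}
\|\alpha'-\chi z\|_n^2+\chi\eta\|\alpha''\|_n^2\le(1-\chi\eta)\big(\|\alpha'\|_n^2-\chi^2\nu^2\big)+o(1)\le o(1).
\end{equation}
The last step holds because either $\chi\eta=1$, or $\chi\eta<1$ and $\chi\nu=1/\omega$. Since $y-\hat f=\eta\alpha$, we get $\|y-\hat f\|_n=\eta\chi\nu+o(1)$. Likewise $r\|\hat f\|_\cV=\OPT-\frac\eta2\|\alpha\|_n^2=\chi\nu^2(1-\eta\chi)+o(1)$. These are the formulas \eqref{eq:formulas}.

\paragraph{Test predictions.} Add an independent sample $(x_0,y_0)$ as in Lemma~\ref{lem:sign}. The results so far apply to $n+1$ samples, after halving $\gamma$. Let $\alpha$ be the dual optimum of least Euclidean norm, which is equivariant under permutations of the samples. Fix $\delta>0$. By \eqref{eq:aligned} and Theorem~\ref{thm:ball}, $\|\alpha-\chi z\|_{1,n+1}=o(1)$. So only a vanishing fraction of indices have $|z_i|\ge\delta$ and $\alpha_iz_i\le0$. By exchangeability,
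\begin{equation}\label{eq:exch}
\PP\big(|z_0|\ge\delta,\ \alpha_0z_0\le0\big)\to0 .
\end{equation}

Let $E$ be the event that some minimizer for the original $n$ samples has $\hat f(x_0)>f^\circ(x_0)+2\delta$. It does not depend on the label noise $\xi_0$. If $E$ holds and $z_0\in[\delta,2\delta]$, then $y_0<\hat f(x_0)$, so $\alpha_0\le0$ by Lemma~\ref{lem:sign}. Given everything but $\xi_0$, the probability that $z_0\in[\delta,2\delta]$ is at least $c(\delta,T)>0$ whenever $|f_{hi}(x_0)|\le T$. So \eqref{eq:exch} gives $\limsup\PP(E)\le\nu^2/T^2$ for every $T$, and $\PP(E)\to0$. The same argument applies with the signs reversed. Hence
\[
\sup_{\hat f}\ \PP_x\big(|\hat f(x)-f^\circ(x)|>2\delta\big)=o(1).
\]
Finally, \eqref{eq:bounded} and Lemma~\ref{lem:crude}(c) bound $\|\hat f-g\|_{L^{q'}}$ by a constant for $q<q'<2$. H\"older's inequality now gives \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:main}, and Noiseless Labels}

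By \eqref{eq:tensor}, the Hermite components of $f^\circ$ have total nuclear norm at most $C(d^{(k-1)/2}+\sqrt R)\le Cd^{-\gamma/4}/r$. Lemma~\ref{lem:poly}(b) then provides the function $g$ of Assumption~\ref{as:main}. \qed

For noiseless labels $y=f^\circ(x)$, apply Theorem~\ref{thm:converse} to $y-g$. This gives an interpolant of $y$ with variation norm $o(1/r)$, so $\OPT=o(1)$. For bounded $\eta$, every minimizer then has $r\|\hat f-g\|_\cV=o(1)$ and $\|\hat f-g\|_n=o(1)$. Lemma~\ref{lem:crude}(c) gives \eqref{eq:main}.

\end{document}
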